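\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{A}}
\newcommand{\VV}{\mathcal{V}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Differential transcendence of Luenberger observers\\
for discrete-time rational systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
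\maketitle

\begin{abstract}
We ask when the Luenberger (KKL) observer of a discrete-time system can be
written in closed form, in the broad sense of differentially algebraic
functions. The system is rational, of any dimension, and its Jacobian
determinant is not identically zero. We prove that if Luenberger's functional
equation with a nonzero pole has a closed-form solution, then it has a rational
one, except possibly when two degeneracies occur together: the dynamics is
itself partly solvable in closed form, and the pole is algebraic over the
coefficients of the system. H\'enon maps and almost all polynomial maps of
degree at least two are shown not to be partly solvable, so for them the result
holds at every nonzero pole. We then treat the map that reads the state from a
diagonal stable filter of any order with nonzero poles. We assume that the
system has a compactly supported invariant probability measure charging no
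analytic hypersurface, and either that it is not partly solvable or that the
poles are algebraically independent over its coefficients. Then this map has a
closed form on a set of positive measure if and only if the rational solutions
of Luenberger's equation already determine the state locally.
\end{abstract}

\section{Introduction}

\subsection{Context}

An observer in the sense of Luenberger \cite{Lue} has two parts: a stable linear
filter driven by the output, and a static map, here called the \emph{decoder},
which reads the state from the filter. Such observers exist for very general
nonlinear systems \cite{KK,AP}. In discrete time, L.~Brivadis, V.~Andrieu and
U.~Serres \cite{BAS} obtain one from reversibility and backward
distinguishability. The filter tracks a function $T$ of the state, given by an
infinite series, and the decoder is a left inverse of $T$.

To use the observer, one has to compute these maps. Formulas are known for
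linear dynamics with polynomial output \cite[Section 3.1]{BAS}, for linear
systems with unknown parameters (see \cite{Afri} in continuous time), and for
systems that are linear up to output injection \cite{KI,LN}. In other cases the
equation for $T$ is regarded as intractable, and the maps are approximated,
often by neural networks \cite{PN,Nia,ABBPW}. This leaves open whether special
functions, a larger filter or a clever choice of poles would give more formulas.

For rational systems, we show that they give nothing beyond what rational
functions give, outside an exceptional case specified below. Our notion of
formula includes elementary functions, their primitives, Bessel, elliptic and
hypergeometric functions, and everything obtained from these by composition and
inversion.

Results of this kind go back to H\"older's theorem on the Gamma function
\cite{Hol} and to Ritt \cite{Ritt}. Strong ones are known for shift,
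$q$-difference and Mahler equations \cite{HS,ADH}. The closest to ours are due to
L.~Di~Vizio, G.~Fernandes and M.~Mishna \cite{DFM}. They study Laurent series
solutions of $T\circ f=aT+b$, where $f$ is a rational function of one variable
whose multiplier at the fixed point $0$ is zero or a root of unity. Here $a$ is
constant, but the dimension is arbitrary and no fixed point is used. The decoder
raises a further difficulty, since $T$ need not be differentiable even if the
decoder is analytic.

Section~\ref{secps} gives the definitions. In Section~\ref{secres}, we first
treat all nonzero poles for maps that are not partly solvable
(Theorem~\ref{thall}), and show that H\'enon maps and almost all nonlinear
polynomial maps are of this kind (Theorem~\ref{thclass}). We then treat
transcendental poles without this restriction on the map (Theorem~\ref{thgen}),
and finally the decoder (Theorem~\ref{thdec}). Section~\ref{secex} contains
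examples.

Throughout, \emph{generic} means outside a proper algebraic subset, and
$\sigma\phi=\phi\circ f$. A \emph{first integral} is a rational function
$\theta$ with $\sigma\theta=\theta$.

\subsection{Problem statement}\label{secps}

Consider the system
\begin{equation}\label{syst}
x_{k+1}=f(x_k),\qquad y_k=h(x_k),
\end{equation}
with $n$ states and $p$ outputs. The following is assumed in the whole paper.

\begin{assumption}\label{hyprat}
The maps $f$ and $h$ are rational, and $\det f'$ is not identically zero.
\end{assumption}

We denote by $\F\subset\C$ the field generated by their coefficients. The map
$f$ need not be invertible. As in \cite[Theorem 3]{BAS}, the filter is
$\xi_{k+1}=A\xi_k+By_k$ with
\begin{equation}\label{filter}
A=\diag(\lambda_1,\dots,\lambda_q)\otimes I_p,\qquad
B=(1,\dots,1)^\top\otimes I_p .
\end{equation}
Its state is $\xi=(\xi^1,\dots,\xi^q)\in\C^m$, where $m=qp$. The block of $T$
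associated with a pole $\lambda$ solves \emph{Luenberger's equation}
\begin{equation}\label{eqT}
T(f(x))=\lambda T(x)+h(x).
\end{equation}

\begin{definition}
A holomorphic function on a connected open set $U\subset\C^N$ has a \emph{closed
form} (is differentially algebraic) if the coordinates, the function and all its
partial derivatives generate a field of finite transcendence degree over $\C$.
It is a \emph{closed-form solution} of an equation such as \eqref{eqT} if both
sides are defined and equal on some nonempty open subset of $U$.
\end{definition}

\begin{lemma}\label{lemcf}
Closed forms are preserved by arithmetic operations, differentiation,
composition and passage to implicit functions. The derivatives of a closed-form
function $\phi$ generate a field of finite transcendence degree over $\Q$.
\end{lemma}
\begin{proof}
In each construction, the chain rule expresses the new derivatives rationally in
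the old coordinates and derivatives, composed with fixed maps. Composition
preserves algebraic relations, which gives the first claim.

For each $i$, take a nonzero polynomial relation over $\C$ between
$\phi,\partial_i\phi,\dots,\partial_i^{e_i}\phi$, with first $e_i$ and then the
degree minimal. Its derivative expresses $\partial_i^{e_i+1}\phi$ rationally in
these functions. By induction on $|\alpha|$, each $\partial^\alpha\phi$ lies in
the field generated by the coefficients of the relations and the finitely many
$\partial^\beta\phi$ with $\beta_i\leq e_i$ for all $i$.
\end{proof}

\begin{definition}
The map $f$ is \emph{partly solvable} if, for some $k\geq1$ and $\mu,b\in\C$,
the equation $e\circ f^k=\mu e+b$ has a nonconstant closed-form solution $e$.
\end{definition}

In other words, one closed-form coordinate evolves linearly. This is so for
affine maps, for maps with a nonconstant first integral, and for
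$x\mapsto2x^2-1$, with $e=\arccos$. The property involves neither the output nor
the poles.

We shall use the chain rule in the following form. For all $k$ and $s$, there is
an invertible matrix $M=(M_{\alpha\beta})_{|\alpha|,|\beta|\leq s}$ over $\F(x)$
such that, for every $\phi$,
\begin{equation}\label{chain}
(\partial^\alpha\phi)\circ f^k=\sum_\beta M_{\alpha\beta}\,
\partial^\beta(\phi\circ f^k).
\end{equation}

\section{Results and comments}\label{secres}

\subsection{The transformation with an arbitrary nonzero pole}

\begin{theorem}\label{thall}
Assume that $f$ is not partly solvable. Let $\lambda\neq0$, $g\in\C(x)$ and
$k\geq1$. Then every closed-form solution of $T\circ f^k=\lambda T+g$ is
rational.
\end{theorem}
\begin{proof}
Replacing $f$ by $f^k$, we take $k=1$. Let $T$ be defined on $U$ and satisfy the
equation on a ball $U_0$ where $f'$ is invertible. Let $\LL$ be the field of
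meromorphic functions on $U$ generated by $\C(x)$ and the $\partial^\alpha T$.
By \eqref{chain}, for each $\phi\in\LL$, the function $\phi\circ f$ agrees on
$U_0$ with an element $\Phi\phi$ of $\LL$. This defines an endomorphism $\Phi$
of $\LL$.

\emph{Step 1: the gradient of $T$ is algebraic.} We linearize the differential
equations satisfied by $T$. Let $\delta:\LL\to\Omega$ be the universal
derivation over $\C(x)$. The $\LL$-space $\Omega$ has finite dimension $r$,
equal to the transcendence degree of $\LL$ over $\C(x)$. The $\partial_i$ act on
$\Omega$ and commute with $\delta$, and the $\partial^\alpha\delta T$ span
$\Omega$. Hence $\Omega\simeq\LL[\partial]/\mathfrak a$, where $\mathfrak a$ is
the left ideal of linear differential operators that annihilate $\delta T$.

In a basis of $\Omega$, the system $\mathfrak aw=0$ is an integrable first-order
system of size $r$. By the Frobenius theorem, outside a proper analytic subset
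$\Sigma$ of $U$, its local solutions form spaces of dimension $r$, and any
operator that annihilates them all belongs to $\mathfrak a$. These solutions
have a closed form, since their derivatives span finite-dimensional
$\LL$-spaces.

Let $P=\sum a_\alpha\partial^\alpha\in\mathfrak a$. Since
$\delta\Phi T=\lambda\,\delta T$, applying $\Phi$ to $P\delta T=0$ shows that
$P^f=\sum\Phi(a_\alpha)M_{\alpha\beta}\partial^\beta$ belongs to $\mathfrak a$.
Moreover $P^f(\phi\circ f)=(P\phi)\circ f$. Fix $x_0\in U_0$ with
$x_0,f(x_0)\notin\Sigma$. Then $w\mapsto w\circ f^{-1}$ sends solutions near
$x_0$ to solutions near $f(x_0)$, and is bijective by dimension.

Let $\mathcal W$ be the space of solutions on a simply connected open subset of
$U\setminus\Sigma$ that contains both points. Composition with $f$ near $x_0$
defines an endomorphism of $\mathcal W+\C$ which fixes the constants. An
eigenvector in $(\mathcal W+\C)/\C$ would make $f$ partly solvable. So
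$\mathcal W\subset\C$, and $\partial_i\in\mathfrak a$ for all $i$. This means
that $\delta\partial_iT=0$, that is, $\partial_iT$ is algebraic over $\C(x)$.

\emph{Step 2: $T$ is rational.} The field
$\LL_0=\C(x)(\partial_1T,\dots,\partial_nT)$ is finite over $\C(x)$. It is
stable under $\Phi$ and spanned over $\C(x)$ by $\Phi\LL_0$, because
$f^*dT=\lambda\,dT+dg$. Thus $\Phi$ maps a basis to a basis, and so commutes
with the trace. The normalized trace $\omega$ of $dT$ is therefore a closed
rational form with $f^*\omega=\lambda\omega+dg$.

A closed rational $1$-form on $\C^n$ is, in a unique way, the sum of an exact
form $du$ with $u\in\C(x)$ and a logarithmic form $\sum a_j\,dP_j/P_j$ with
$a_j\in\C$. Pull-back respects this decomposition. Hence
$u\circ f-\lambda u-g$ is constant, and $e=T-u$ satisfies
$e\circ f=\lambda e+b$ for a constant $b$. So $e$ is constant.
\end{proof}

\subsection{Maps that are not partly solvable}

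A \emph{H\'enon map} is a map $(x_1,x_2)\mapsto(x_2,P(x_2)+bx_1)$, where
$b\neq0$ and $P$ is a polynomial of degree at least two.

\begin{theorem}\label{thclass}
The following maps are not partly solvable:
\begin{enumerate}
\item[(i)] compositions of H\'enon maps;
\item[(ii)] polynomials in one variable having a critical point with infinite
orbit;
\item[(iii)] polynomial maps of $\C^n$ of degree $d\geq2$ whose
$n\binom{n+d}{d}$ coefficients are algebraically independent over $\Q$. In
particular, this covers Lebesgue almost all real polynomial maps of degree $d$.
\end{enumerate}
\end{theorem}

The strategy is to produce an invariant geometric structure and then rule it
out. It comes from the study of the Malgrange pseudogroup; see Casale
\cite{Cas}, whose one-dimensional classification is closely related to (ii), and
Cantat and Loray \cite{CL}.

\begin{proof}
Suppose that $e\circ\tilde f=\mu e+b$, where $\tilde f=f^k$ and $e$ is a
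nonconstant closed-form function on $U$. Then $\mu\neq0$.

\emph{Step 1: an invariant structure.} Let $J_s$ be the space of $s$-jets of
functions $(\C^n,0)\to(\C,0)$, and $G_s$ the group of invertible $s$-jets of maps
$(\C^n,0)\to(\C^n,0)$. It acts linearly on $J_s$ by
$\gamma\cdot\phi=\phi\circ\gamma^{-1}$. Write $j_x\phi$ for the $s$-jet of
$z\mapsto\phi(x+z)-\phi(x)$.

Let $E\subset\C^n\times J_s$ be the Zariski closure of
$\{(x,a\,j_xe):x\in U,\ a\in\C\}$. It is irreducible, and its dimension is at
most a number $r$ independent of $s$. The equation for $e$ gives
$j_x\tilde f\cdot E_x\subset E_{\tilde f(x)}$ for generic $x$. Generic fibres
have the same pure dimension and the same number of components, so
\begin{equation}\label{equiv}
E_{\tilde f(x)}=j_x\tilde f\cdot E_x .
\end{equation}
A generic fibre contains a jet with nonzero linear part.

Let $\Gamma_s\subset G_s$ be a connected algebraic subgroup that contains
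$j_x\tilde f$ for generic $x$. View $x\mapsto E_x$ as a rational map to a Chow
variety, and consider the closure of the union of the orbits
$\Gamma_s\cdot E_x$. By Rosenlicht's theorem \cite{Ros}, invariant rational
functions separate the orbits in a dense invariant open subset of this closure.
By \eqref{equiv}, they give first integrals of $\tilde f$. Hence, if
$\tilde f$ has only constant first integrals, the generic fibres lie in one
orbit. We then get a Zariski open set $X_s\neq\emptyset$ and a morphism
\begin{equation}\label{rho}
\rho:X_s\to\Gamma_s/H,\qquad
\rho(\tilde f(x))=j_x\tilde f\cdot\rho(x)\quad\text{for generic }x,
\end{equation}
where $H$ is the stabilizer of a generic fibre $E_{x_0}$.

\emph{Step 2: case (i).} We use three known facts. No iterate of $f$ preserves
an algebraic curve \cite{BS}. No iterate preserves an algebraic foliation
\cite{Bru}. The map $f$ has infinitely many saddle periodic points, and they
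form a bounded set \cite{BLS}. By the first fact, $\tilde f$ has only constant
first integrals.

Moreover, $\tilde f$ preserves no \emph{web}, that is, no rational field of
nonempty finite sets of tangent directions. Indeed, write a web with at least
two directions as a squarefree form in $dx_1,dx_2$ with coprime polynomial
coefficients. If the web is invariant, $\tilde f$ multiplies this form by a
constant. The zero set of its discriminant is then invariant, hence empty. The
directions thus form an unramified covering of $\C^2$, which splits into
algebraic foliations preserved by an iterate.

Take for $\Gamma_s$ the group of jets with constant Jacobian determinant. Then
$\Gamma_s=GL_2\ltimes N_s$, where $N_s$ is unipotent. The Lie algebra of $N_s$
is $S^3\oplus\dots\oplus S^{s+1}$ with the truncated Poisson bracket, $S^j$
being the space of binary forms of degree $j$. Each $S^j$ is an irreducible
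$SL_2$-module, so the brackets of $S^3$ with $S^j$ span $S^{j+1}$. Consequently,
an algebraic subgroup of $N_s$ that maps onto $N_2=S^3$ equals $N_s$. Every
submersion is the first component of an area-preserving chart, so $N_s$ is
transitive on the jets with a given nonzero linear part. Since
$\dim E_{x_0}\leq r$, we can fix $s$ such that $H$ does not contain $N_s$.

The image $H_1$ of $H$ in $GL_2$ contains $SL_2$. Otherwise it would have a
finite orbit on the projective line, and \eqref{rho} would give an invariant
web. The image of $H\cap N_s$ in $S^3$ is then a proper $SL_2$-submodule, hence
zero. So the image of $H$ in $\Gamma_2$ is isomorphic to the reductive group
$H_1$. It therefore fixes a point of the affine space of symmetric trace-free
Christoffel symbols. By \eqref{rho}, $\tilde f$ preserves a rational
torsion-free connection for which $dx_1\wedge dx_2$ is parallel.

This connection has no poles, as they would form an invariant curve. Its Ricci
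tensor is symmetric and invariant, so it vanishes, since there is no invariant
web. In dimension two, the connection is then flat. Its developing map
$D:\C^2\to\C^2$ is locally injective and satisfies $D\circ\tilde f=a\circ D$ with
$a$ affine. Differentiating at a saddle point shows that the linear part of $a$
has no eigenvalue of modulus one, so $a$ has only one periodic point. All
periodic points of $f$ therefore lie in one fibre of $D$. This fibre is closed
and discrete, which contradicts the third fact.

\emph{Step 3: a criterion, and case (ii).} Suppose that $f$ is a finite
polynomial map such that:
\begin{itemize}
\item[(A)] no iterate preserves a rational field of tangent subspaces of
dimension $1,\dots,n-1$;
\item[(B)] some irreducible component $C_0$ of $\{\det f'=0\}$ is not
preperiodic.
\end{itemize}
This holds in case (ii). The first integrals of $\tilde f$ are constant, by (A)
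if $n\geq2$ and by degrees if $n=1$. So \eqref{rho} holds with $\Gamma_s=G_s$.
By (A) and \eqref{equiv}, the linear parts of the elements of $E_{x_0}$ span the
dual of $\C^n$. Hence $E_{x_0}^n$ contains an invertible jet, whose stabilizer
is trivial, and
\begin{equation}\label{dimH}
\dim H\leq nr .
\end{equation}

Choose irreducible hypersurfaces $C_j$, $j\in\Z$, with $f(C_j)=C_{j+1}$. They
are pairwise distinct by (B). Take a large multiple $i$ of $k$ such that
$C_{-i}$ and $C_i$ meet $X_s$, and a generic point $x\in C_{-i}$. The
multiplicity $\kappa$ of $f^{2i}$ at $x$ satisfies
$2\leq\kappa\leq\kappa_0$, with $\kappa_0$ independent of $s$, because only
finitely many $C_j$ are critical. Let $\gamma,\gamma'$ be holomorphic lifts of
$\rho$ to $G_s$ near $x$ and $f^{2i}(x)$. For generic $z$ near $x$,
\[
\gamma'(f^{2i}(z))^{-1}\circ j_zf^{2i}\circ\gamma(z)\in H .
\]
Letting $z\to x$, we find the jet $\phi$ of a germ of multiplicity $\kappa$ in
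the closure $\overline H$ of $H$ among all $s$-jets. This closure is stable
under composition, so $\phi^{j+1}H\subset\overline{\phi^jH}$.

As long as $\kappa^j\leq s$, the components of any element of $\phi^jH$ generate
an ideal of codimension $\kappa^j$ in the algebra of $s$-jets. So these orbits
of $H$ are distinct, and each lies in the boundary of the preceding one. Their
dimensions decrease strictly. Thus
$\dim H\geq\lfloor\log s/\log\kappa_0\rfloor$, which contradicts \eqref{dimH}
for large $s$.

\emph{Step 4: case (iii).} The map $f$ extends to an endomorphism of
$\mathbb P^n$, so it is finite. By \cite[Theorem 5.1]{Fak}, the periodic points
of an endomorphism of degree at least two are Zariski dense in $\mathbb P^n$,
and in every periodic subvariety. We check (A) and (B).

Write $f=cP$, where $c$ is one of the coefficients of $f$. Choose a
non-archimedean absolute value on $\C$, trivial on the coefficient field of $P$,
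with $|c|>1$, and pass to the completion. If $|x|>1$, then $|f(x)|=|c||x|^d$.
The zeros $a$ of $P$ are simple. By Hensel's lemma, the preimage under $f$ of the
unit ball is the union of the balls $B_a=\{|x-a|\leq|c|^{-1}\}$. Each of them is
mapped bijectively onto the unit ball, and $f'/c$ reduces on $B_a$ to $P'(a)$.
Hence no critical point has a bounded orbit. A preperiodic critical component
would contain a preperiodic point, so (B) holds.

Suppose that $f^l$ preserves a field of subspaces as in (A). For a word $w$ in
the zeros of $P$, the points whose itinerary begins with $w$ form a ball $B_w$
of radius $|c|^{-|w|}$. The field is regular at some periodic point. So there is
a word $w$, of length divisible by $l$, such that the field is regular on $B_w$
with constant reduction $V$. Following a point of $B_{ww}$ shows that the
product of the matrices $P'$ along $w$ preserves $V$. Following a point of
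$B_{wa^lw}$ then shows that $P'(a)^lV=V$ for every zero $a$.

This is false for generic $P$. Indeed, the triples $(P,a,a')$, where $a\neq a'$
are zeros of $P$, form an irreducible variety of the same dimension as the space
of maps. The absence of a common invariant subspace for $P'(a)^l$ and $P'(a')^l$
is an open condition on it, defined over $\Q$ and unchanged by scaling $P$. So
one example suffices. Take invertible matrices $Q,Q'$ whose $l$-th powers have
no common nontrivial invariant subspace, and rescale $Q'$ so that $(Q+Q')v=0$
for some $v\neq0$. Let $P(x)=Qx+\beta(x,x)$, where $\beta$ is symmetric bilinear
and $2\beta(v,\cdot)=Q'-Q$. Then $P(0)=P(v)=0$, $P'(0)=Q$ and $P'(v)=Q'$. This
proves (A).
\end{proof}

\subsection{The transformation with a transcendental pole}

We now allow $f$ to be partly solvable, and exclude countably many poles
instead.

\begin{theorem}\label{thgen}
Let $\lambda$ be transcendental over $\F$, and let $b\in\C^{1\times p}$. If
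$T\circ f=\lambda T+bh$ has a closed-form solution, then it has a rational one.
For $p=1$ and $b=1$, this happens if and only if there are first integrals
$\theta_j$ such that
\begin{equation}\label{rec}
h\circ f^d+\theta_{d-1}\,h\circ f^{d-1}+\dots+\theta_0\,h=0 .
\end{equation}
\end{theorem}

The proof needs two propositions. Let $K=\F(x)$ and $L=K((t))$, with $\sigma$
and the $\partial_i$ acting on coefficients. We identify $K(t)$ with the
subfield $K(\lambda)$ of $\C(x)$ through $t=1/\lambda$. For $g\in K$, the series
\begin{equation}\label{defF}
F_g=-\sum_{j\geq0}t^{j+1}\sigma^jg
\qquad\text{satisfies}\qquad
F_{\sigma g}=\sigma F_g=\lambda F_g+g .
\end{equation}
An element of $L$ is called \emph{D-finite} if its partial derivatives in $x$
span a finite-dimensional space over $K(t)$.

\begin{proposition}\label{proppadic}
If $F_g$ is D-finite, then $F_g\in K(t)$.
\end{proposition}

We embed an iterate of $f$ in an $\ell$-adic flow, following Bell \cite{Bell},
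Amerik \cite{Ame} and Poonen \cite{Poo}. Along this flow, D-finiteness becomes a
linear delay equation with constant coefficients. Over the $\ell$-adic numbers,
such an equation has only finitely many modes.

\begin{proof}
\emph{Step 1: an invariant polydisc.} Choose a nonzero polynomial $D$ such that
$g$, $1/\det f'$ and the components of $f$ lie in $\F[x,1/D]$. By \cite{Cassels},
there are an odd prime $\ell$ and an embedding $\F\to\Q_\ell$ which makes units
of the finitely many nonzero coefficients involved. The reduction $\bar f$ is
\'etale on $\bar U=\{\bar D\neq0\}$.

Hrushovski's theorem \cite{Hru,Var} states that an irreducible correspondence on
a geometrically irreducible variety over a finite field, with both projections
dominant, meets the graph of every sufficiently high power of Frobenius. So
there is $\bar a\in\bar U$, with coordinates in a finite field, whose image
$\bar f(\bar a)$ is a Frobenius conjugate of $\bar a$. Since $\bar f$ commutes
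with Frobenius, the orbit of $\bar a$ is periodic and stays in $\bar U$.

Lift $\bar a$ to $a\in\mathcal O^n$, where $\mathcal O$ is the ring of integers
of a finite unramified extension $E$ of $\Q_\ell$. An iterate of $f$ maps
$a+\ell\mathcal O^n$ to itself, with integral Taylor coefficients and Jacobian
matrix in $GL_n(\mathcal O)$. It permutes the finitely many classes modulo
$\ell^4$. Hence, for some $N\geq1$,
\[
f^N(a)\equiv a\pmod{\ell^4},\qquad (f^N)'(a)\equiv I_n\pmod{\ell^2}.
\]
Put $x=a+\ell^2w$. Let $\TT$ be the Banach algebra of power series in $w$ over
$E$ whose coefficients tend to zero. It contains all the $\sigma^jg$, and its
fraction field contains $K$. In the coordinate $w$, the map $f^N$ is congruent
to the identity modulo $\ell^2$.

Split $F_g$ according to the exponent of $t$ modulo $N$. The projections are
$K(t^N)$-linear and commute with the $\partial_i$, so each part is D-finite over
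$K(t^N)$. It suffices to show that each part is rational. We may thus replace
$f$ by $f^N$ and $g$ by one of the $\sigma^jg$.

\emph{Step 2: the delay equation.} Now $\|\sigma-1\|\leq|\ell|^2$ on $\TT$.
Hence $V=\log\sigma$ is defined, $\|V\|\leq|\ell|^2$ and $\sigma=e^V$. The
formula $V=\lim_j(\sigma^{\ell^j}-1)/\ell^j$ shows that $V$ is a continuous
derivation, so $V=\sum v_i\partial_i$ with $v_i\in\TT$. By D-finiteness, the
series $V^lF_g$, $l\geq0$, are linearly dependent over $\TT[t]$. Comparing
coefficients of $t$, we obtain finitely many $a_{lj}\in\TT$, not all zero, with
\begin{equation}\label{delay}
\sum_{l,j}a_{lj}\,V^l\sigma^{i+j}g=0,\qquad\forall i\geq0 .
\end{equation}
Choose $w_0\in\mathcal O^n$ at which some $a_{lj}$ is nonzero, and such that the
coordinates of $x_0=a+\ell^2w_0$ are algebraically independent over $\F$. This
is possible because the first condition defines a nonempty open set and $\F$ is
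countable. Set
\[
Q(z)=\sum_{l,j}a_{lj}(w_0)\,z^le^{jz},\qquad
\mathcal J=\{\phi\in\TT:(\sigma^i\phi)(w_0)=0,\ \forall i\geq0\}.
\]
The series $Q$ is nonzero and converges for $|z|\leq|\ell|^2$. The subspace
$\mathcal J$ is closed and stable under $\sigma$, hence under $V$. By
\eqref{delay}, $Q(V)g\in\mathcal J$.

By the Weierstrass preparation theorem, $Q$ is the product of a nonzero
polynomial $Q_0$ and a series that is invertible on this disc. So
$Q_0(V)g\in\mathcal J$, and $g$ lies in a finite-dimensional $V$-stable subspace
of $\TT/\mathcal J$. This subspace is stable under $\sigma=e^V$. The sequence
$(\sigma^ig)(x_0)$ therefore satisfies a linear recurrence, that is, its Hankel
matrix has finite rank. Evaluation at $x_0$ embeds $K$ in $E$, so the Hankel
matrix of $(\sigma^ig)_i$ has finite rank too.
\end{proof}

Let $F\in L^p$ be the column of the series \eqref{defF} of the components of
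$h$. Set
\[
h^{[k]}=\sum_{j=0}^{k-1}\lambda^{k-1-j}\sigma^jh,\qquad
\VV=\{\theta\in K(t)^{1\times p}:\theta F\in K(t)\},
\]
so that $\sigma^kF=\lambda^kF+h^{[k]}$.

\begin{proposition}\label{propvec}
The reduced echelon basis of $\VV$ consists of rows $\theta$ of first integrals,
and for each of them $u=\theta F$ is a rational solution of
$\sigma u=\lambda u+\theta h$. Moreover, let $c=(c_1,\dots,c_p)$ and $T$ be
closed-form functions on $U$ which satisfy, for some $k\geq1$ and on a nonempty
open subset,
\begin{equation}\label{eqk}
c\circ f^k=c,\qquad T\circ f^k=\lambda^kT+c\,h^{[k]} .
\end{equation}
Then $c$ is a linear combination of elements of $\VV$ with meromorphic
coefficients.
\end{proposition}
\begin{proof}
\emph{Step 1: the space $\VV$.} Let $\VV'\supset\VV$ be the space of rows
$\theta$ over $K(t)$ such that $\theta F$ is D-finite. By \eqref{chain} and
\eqref{defF}, it is stable under $\sigma$. Its reduced echelon basis is unique,
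hence fixed by $\sigma$. A fixed element of $K(t)$, written in lowest terms with
monic denominator, has fixed coefficients. So each basis vector has a nonzero
multiple $\sum_j\lambda^j\theta_j$, where the $\theta_j$ are rows of first
integrals in $K$. By \eqref{defF},
\[
\Big(\sum_j\lambda^j\theta_j\Big)F\equiv F_g\pmod{K(t)},\qquad
g=\sum_j\theta_j\,\sigma^jh .
\]
Proposition~\ref{proppadic} gives $\VV'=\VV$, and the first claim follows.

\emph{Step 2: a homogeneous ideal.} Fix $s$, and take indeterminates
$C_\alpha$ (rows of length $p$) and $Z_\alpha$ for $|\alpha|\leq s$. We treat
them as the derivatives of $C=C_0$ and $Z=Z_0$ in Leibniz's rule. Let $I$ be the
ideal of polynomials over $K(t)$ that vanish at
$(\partial^\alpha c,\partial^\alpha T)_\alpha$. Define an endomorphism $\Phi$ of
$L[C_\alpha,Z_\alpha]$, equal to $\sigma^k$ on $L$, by
\[
\Phi C_\alpha=\sum_\beta M_{\alpha\beta}C_\beta,\qquad
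\Phi Z_\alpha=\sum_\beta M_{\alpha\beta}\,\partial^\beta(\lambda^kZ+Ch^{[k]}).
\]
By \eqref{chain}, \eqref{eqk} and analytic continuation, $\Phi I\subset I$. The
variables $W_\alpha=Z_\alpha-\partial^\alpha(CF)$ satisfy
\begin{equation}\label{eqW}
\Phi W_\alpha=t^{-k}\sum_\beta M_{\alpha\beta}W_\beta .
\end{equation}

We claim that the ideal $L\otimes I$ is homogeneous in $W$. The argument is the
usual one for slopes, as in the Dieudonn\'e--Manin decomposition. Say that a
finite-dimensional $L$-space with a $\sigma^k$-semilinear map $\Phi$ has
\emph{weight} $d$ if, in some basis, the matrix of $t^{kd}\Phi$ is invertible
over $K[[t]]$. A nonzero space has at most one weight, because a change of basis
multiplies the determinant by an element $\sigma^k(a)/a$, of valuation zero.
Stable subspaces and quotients inherit the weight. Indeed, $K[[t]]$ is a
principal ideal domain, so a change of basis over $K[[t]]$ makes the matrix
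block triangular with respect to a given stable subspace.

Let $H_d$ be the space of polynomials of degree at most $D$ in the $C_\alpha$
and homogeneous of degree $d$ in the $W_\alpha$. By \eqref{eqW}, it has weight
$d$. Thus $H_0,\dots,H_D$, as modules over the skew ring $L[\Phi]$, have
pairwise no common composition factor. Every submodule of their direct sum is
therefore the direct sum of its projections. Since $D$ is arbitrary, the claim
follows.

\emph{Step 3: linear relations.} Let $P\in I$. By homogeneity,
\[
\sum_\alpha\big(Z_\alpha-\partial^\alpha(CF)\big)
\frac{\partial P}{\partial Z_\alpha}\in L\otimes I .
\]
Apply to the coefficients any $K(t)$-linear form $\chi:L\to K(t)$ with
$\chi(1)=0$. We get
\begin{equation}\label{tangent}
\sum_\alpha\chi\big(\partial^\alpha(CF)\big)
\frac{\partial P}{\partial Z_\alpha}\in I .
\end{equation}
Let $K'$ be the field generated by $K(t)$ and all the derivatives of $c$, and
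regard $cF$ as an element of $K'\otimes_{K(t)}(L/K(t))$. By \eqref{tangent}, the
vectors $(\chi(\partial^\alpha(cF)))_\alpha$ annihilate the $Z$-gradients of all
$P\in I$ at $(\partial^\alpha c,\partial^\alpha T)_\alpha$. By the Jacobian
criterion, they span a space of dimension at most $r$, where $r$ is the
transcendence degree over $\Q$ of the derivatives of $T$. This number is finite
by Lemma~\ref{lemcf}, and independent of $s$. The forms $\chi$ separate the
points of $L/K(t)$. Hence the $\partial^\alpha(cF)$ span a $K'$-space of
dimension at most $r$.

\emph{Step 4: descent.} Fix $i$. Let $N_i$ be the $K(t)[\partial_i]$-submodule
of $L/K(t)$ generated by the components of $F$, divided by its torsion
submodule. It is finitely generated and torsion-free over a left and right
principal ideal domain, hence free. So $K'\otimes N_i$ is free over
$K'[\partial_i]$. The image of $cF$ in it is torsion by Step~3, hence zero.
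Therefore $c\in K'\otimes\VV_i$, where $\VV_i$ is the space of rows $\theta$
such that $\theta F$ is $\partial_i$-torsion. An element that is torsion for
every $i$ is D-finite, by induction on the order of its derivatives. Thus
$c\in K'\otimes\bigcap_i\VV_i=K'\otimes\VV$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thgen}]
Apply Proposition~\ref{propvec} with $c=b$ and $k=1$. The coordinates of $b$ in
the reduced echelon basis of $\VV$ are entries of $b$, hence constants. The same
combination of the functions $u=\theta F$ is a rational solution.

For $p=1$ and $b=1$, we get $F\in K(t)$. Let $Q$ be its reduced denominator,
with $Q(0)=1$. The reduced denominator of $\sigma F=F/t+h$ is both $\sigma Q$
and $Q$. So the coefficients of $Q$ are first integrals, and a high coefficient
of the polynomial $QF$ gives \eqref{rec}. Conversely, \eqref{rec} and its images
under $\sigma$ show that the Hankel matrix of $(\sigma^jh)_j$ has finite rank.
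Then $F$ is a rational solution.
\end{proof}

\begin{remark}
The case left out by Theorems~\ref{thall} and~\ref{thgen} contains true
exceptions. Take $f(x)=ax$ with $0<a<1$, $h(x)=x$ and $\lambda=a$. Then
$x\log x/(a\log a)$ solves \eqref{eqT}. No rational function does, as the
coefficient of $x$ in a Laurent expansion shows.
\end{remark}

\subsection{The decoder}

An observer never evaluates $T$, so one may still hope for a closed-form
decoder, particularly when $m$ is large. Some recurrence is needed to exclude
this: if all trajectories tend to one equilibrium, a constant decoder works.

\begin{assumption}\label{hypmes}
There is a compact set $\X\subset\R^n$ on which $f$ and $h$ are regular, with
$f(\X)\subset\X$. It carries an $f$-invariant probability measure $\nu$ for
which the zero set of every nonzero holomorphic function on a connected open
subset of $\C^n$ is null.
\end{assumption}

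This covers absolutely continuous measures, and more generally those that vanish
on all sets of Hausdorff dimension at most $n-1$. Ergodicity is not required.

Let the poles in \eqref{filter} be distinct, with $0<|\lambda_i|<1$, and put
$G(x,\xi)=(f(x),A\xi+Bh(x))$. Take a stationary trajectory $(x_j)_{j\in\Z}$ with
marginal $\nu$. The \emph{steady state} $\hat\nu$ is the law of
\[
\Big(x_0,\ \sum_{j\geq0}A^jBh(x_{-j-1})\Big).
\]
It is $G$-invariant. A Borel map $\psi$ is a \emph{decoder} if $\psi(\xi)=x$ for
$\hat\nu$-almost every $(x,\xi)$. Any Borel map such that
$\psi(\xi_k)-x_k\to0$ for all initial conditions in $\X\times\C^m$ is a decoder.
Indeed, under $\hat\nu$, this error is stationary and tends to zero.

A \emph{rational relation} for the pole $\lambda$ is a pair $(\theta,u)$, where
$\theta$ is a row of first integrals, $u\in\C(x)$ and
$\sigma u=\lambda u+\theta h$. For each $\lambda_i$, choose a maximal family of
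rational relations whose rows are independent over $\C(x)$, and stack it into
$(\Theta_i,u_i)$. Over a Zariski open set where these maps are regular and each
$\Theta_i$ has full rank, define the affine bundle
\begin{equation}\label{defY}
\Y=\{(x,\xi):\Theta_i(x)\xi^i=u_i(x),\ i=1,\dots,q\}.
\end{equation}
It carries $\hat\nu$. Indeed, composition with $G$ multiplies
$\Theta_i\xi^i-u_i$ by $\lambda_i$ and preserves its law.

\begin{theorem}\label{thdec}
Let Assumption~\ref{hypmes} hold, and let the poles be distinct, with
$0<|\lambda_i|<1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $f$ is not partly solvable;
\item[(b)] $\lambda_1,\dots,\lambda_q$ are algebraically independent over $\F$.
\end{enumerate}
Then, for a decoder $\psi$, the following are equivalent.
\begin{enumerate}
\item $\psi$ agrees with a closed-form map on a set of positive
$\hat\nu$-measure.
\item The projection $(x,\xi)\in\Y\mapsto\xi$ is generically an immersion. That
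is, the rational equations \eqref{defY} determine $x$ locally from $\xi$.
\item Up to a null set, there is a countable partition on each piece of which
$\psi$ agrees with a holomorphic algebraic map.
\end{enumerate}
In this case, the rational map $x\mapsto(\Theta_i(x),u_i(x))_i$ has generic rank
$n$, and it sends \eqref{syst} to a system that is linear up to output
injection, with constant parameters:
\begin{equation}\label{normal}
\Theta_{i,k+1}=\Theta_{i,k},\qquad
u_{i,k+1}=\lambda_iu_{i,k}+\Theta_{i,k}\,y_k .
\end{equation}
\end{theorem}
\begin{proof}
We prove the following claim: \emph{a closed-form map $R(x,\xi)$ that vanishes
on a Borel set $S$ with $\hat\nu(S)>0$ vanishes on a nonempty open subset of
$\Y$.} Write $\xi_1,\dots,\xi_m$ for the scalar coordinates of $\xi$, and
$\mu_1,\dots,\mu_m$ for their poles.

\emph{Step 1: a minimal graph.} For $J\subset\{1,\dots,m\}$, put
$\zeta=(\xi_j)_{j\in J}$. Consider graphs
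\[
\mathcal M=\{(x,\xi):(x,\zeta)\in\Delta,\ \xi_l=\tau_l(x,\zeta)
\text{ for }l\notin J\},
\]
where $\Delta$ is a polydisc and the $\tau_l$ have a closed form. Choose one
with $\hat\nu(\mathcal M\cap S)>0$ and $|J|$ minimal. We identify $\mathcal M$
with $\Delta$. Then:
\begin{quote}
$(\ast)$ A closed-form function $\phi$ on a connected open subset of $\Delta$,
which vanishes on a subset of $\mathcal M\cap S$ of positive measure, is zero.
\end{quote}
Indeed, suppose $\phi\neq0$. At a zero where some $\zeta$-derivative of $\phi$
is nonzero, there are $\alpha$ and $j$ with $\partial_\zeta^\alpha\phi=0$ and
$\partial_{\zeta_j}\partial_\zeta^\alpha\phi\neq0$. By Lemma~\ref{lemcf}, such
zeros are covered by countably many closed-form graphs with smaller $J$. These
meet $S$ in null sets. The other zeros lie locally in a set
$\{\phi(x,\zeta_0)=0\}$, with $\zeta_0$ fixed and $\phi(\cdot,\zeta_0)\neq0$.
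They form a null set by Assumption~\ref{hypmes}. This proves $(\ast)$.

Apply $(\ast)$ to the equations \eqref{defY}. We get $\mathcal M\subset\Y$ over
the Zariski open set where $\Y$ is defined.

\emph{Step 2: the graph is affine in $\zeta$.} Put $R_l=\xi_l-\tau_l(x,\zeta)$.
For $k\geq1$, the function $R_l\circ G^k-\mu_l^kR_l$ depends only on
$(x,\zeta)$. It has a closed form on each of the countably many components of
its domain, and it vanishes at the points of $\mathcal M\cap S$ that return to
$\mathcal M\cap S$ at time $k$. By $(\ast)$, near almost every point of
$\mathcal M\cap S$ and for each of its return times $k$,
\begin{equation}\label{return}
R_l\circ G^k=\mu_l^kR_l,\qquad l\notin J .
\end{equation}
Differentiating gives, for every multi-index $\beta\neq0$,
\begin{equation}\label{eigen}
(\partial_\zeta^\beta\tau_l)\circ G^k
=(\mu_l/\mu^\beta)^k\,\partial_\zeta^\beta\tau_l,
\qquad\mu^\beta=\prod_{j\in J}\mu_j^{\beta_j}.
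\end{equation}
Suppose $|\mu^\beta|\neq|\mu_l|$. Poincar\'e's recurrence theorem, applied to
the part of $\mathcal M\cap S$ where
$\varepsilon\leq|\partial_\zeta^\beta\tau_l|\leq1/\varepsilon$, shows that this
part is null for every $\varepsilon>0$. By $(\ast)$,
$\partial_\zeta^\beta\tau_l=0$. Since $0<|\mu_j|<1$, the numbers $|\mu^\beta|$
and $|\mu^\beta\mu_j|$ cannot both equal $|\mu_l|$. So all second
$\zeta$-derivatives of $\tau_l$ vanish, and
\[
R_l=\xi_l+\sum_{j\in J}c_{lj}(x)\,\xi_j-T_l(x)
\]
with $c_{lj}$ and $T_l$ of closed form. Fix $k$ and a nonempty open set on which
\eqref{return} holds.

\emph{Step 3: $\operatorname{codim}\mathcal M\leq\operatorname{codim}\Y$.} In
case (a), the $c_{lj}$ are constant by \eqref{eigen}. Then
$T_l\circ f^k-\mu_l^kT_l$ is rational by \eqref{return}, and $T_l$ is rational
by Theorem~\ref{thall}. So \eqref{return} is an identity of rational functions.
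On the span of $R_l,R_l\circ G,\dots,R_l\circ G^{k-1}$, composition with $G$ is
therefore diagonalizable. An eigenvector with eigenvalue $\mu$ has the form
$c\,\xi-u(x)$, where $c$ is constant, $cA=\mu c$ and $\sigma u=\mu u+cBh$. If
$c\neq0$, it is supported on one block and gives a rational relation. Thus the
independent rows $\partial R_l/\partial\xi$ lie in the span of the rows that
define $\Y$, as required.

In case (b), fix a pole $\lambda=\lambda_i$. Let $x'$ consist of $x$ and of the
$\xi_j$ with $j\in J$ and $\mu_j\neq\lambda$. It evolves under a rational map
$\tilde f$ which satisfies Assumption~\ref{hyprat}, and $\lambda$ is
transcendental over the coefficients of $\tilde f$ and $h$. For $l\notin J$ in
the $i$-th block, write $R_l=c_l\,\xi^i-\tilde T_l(x')$. Then \eqref{return}
says that $(c_l,\tilde T_l)$ satisfies \eqref{eqk} for $\tilde f$. The series
$F$ is the same for $\tilde f$ as for $f$, and enlarging the coefficient field
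$K$ does not change $\dim\VV$, by linear disjointness. The rows $c_l$ are
independent. By Proposition~\ref{propvec}, their number is at most $\dim\VV$,
which is at most the rank of $\Theta_i$. Summing over $i$ gives the inequality.

In both cases, $\mathcal M$ is thus open in $\Y$, after removal of an algebraic
null set. Applying $(\ast)$ to the components of $R$ proves the claim.

\emph{Step 4: conclusion.} Suppose that $\psi$ agrees with a closed-form map
$\tilde\psi$ on a set of positive measure. By the claim, $\tilde\psi(\xi)=x$ on a
nonempty open subset of the irreducible variety $\Y$. So 1 implies 2.

By the claim again, proper algebraic subsets of $\Y$ are null. Under 2, almost
every point therefore has a neighbourhood in $\Y$ on which some of the $\xi_j$
form a system of coordinates. There, $x$ is a holomorphic algebraic function of
$\xi$. So 2 implies 3, and 3 clearly implies 1.

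Finally, the fibre of $\Y$ over $x$ depends only on $(\Theta_i(x),u_i(x))_i$. If
this map had generic rank less than $n$, the fibre would be constant along a
curve through a generic $x$, contradicting 2. The equations \eqref{normal}
restate the definition of a rational relation.
\end{proof}

\begin{remark}\label{rmAB}
The obstruction extends to every pair $(A,B)$ where $A$ is diagonalizable and
its distinct eigenvalues satisfy the hypotheses. If $\Pi_i$ are the spectral
projectors of $A$, the steady state of this filter is $\sum_i\Pi_iB\xi^i$. A
closed-form decoder for it thus gives one for \eqref{filter}. In particular,
real filters with real-analytic decoders are covered. A rational nonlinear
output injection is covered by appending it to $h$.
\end{remark}

\begin{remark}
A finite feedforward network with activations such as $\tanh$, the logistic
function, GELU or ReLU agrees with a closed-form map on each of finitely many
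Borel pieces. When condition 2 fails, no such network makes the estimation error
tend to zero for all initial conditions, whatever its size and its weights. This
does not limit the accuracy of approximations.
\end{remark}

\section{Examples}\label{secex}

\subsection{Linear dynamics with polynomial output}

Let $z_{k+1}=\Lambda(\vartheta_k)z_k$ and $\vartheta_{k+1}=\vartheta_k$, where
$\Lambda$ is rational and generically invertible, and let the scalar output be
polynomial in $z$. The monomials in $z$ of bounded degree evolve linearly, so
the Cayley--Hamilton theorem gives \eqref{rec}. Without parameters, this is the
class solved in \cite[Section 3.1]{BAS}.

Theorem~\ref{thgen} is a converse. If \eqref{eqT}, with a scalar output, has a
closed-form solution for a single transcendental pole, then the output is that
of a linear system with constant parameters. In particular, a formula valid on
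an interval of poles exists only for such systems.

\subsection{Nonlinear dynamics with linear output}

Consider the H\'enon system
\[
f(x)=(x_2,\ 1-ax_2^2+bx_1),\qquad y=x_2,\qquad ab\neq0 .
\]
It is reversible, and two past outputs determine its state. So it is backward
distinguishable in the sense of \cite{BAS}. Assumption~\ref{hypmes} holds, for
instance, when $|b|=1$ and there is a compact invariant set of positive area.

Its first integrals are constant. A rational solution $u$ of \eqref{eqT} with
$\lambda\neq0$ is a polynomial, since its poles would form an invariant curve.
For $j\geq0$, the terms of highest degree of $\sigma^jy$ and $\sigma^{-j-1}y$
are multiples of $x_2^{2^j}$ and $x_1^{2^j}$. By binary expansion, the products
of distinct $\sigma^jy$, $j\in\Z$, form a basis of $\C[x_1,x_2]$, which $\sigma$
permutes. Projecting $(\sigma-\lambda)u=y$ on the span of the $\sigma^jy$ would
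make $X-\lambda$ invertible in $\C[X,X^{-1}]$, which it is not.

Hence \eqref{eqT} has no closed-form solution for any $\lambda\neq0$. Under
Assumption~\ref{hypmes}, no stable filter with $A$ invertible and
diagonalizable, of any order, has a closed-form decoder.

The conclusion changes if $(y,y^2)$ is injected. Then
\[
u=bx_1+\lambda x_2-\frac{\lambda}{1-\lambda}
\qquad\text{satisfies}\qquad
\sigma u=\lambda u+(b-\lambda^2)y-a\lambda y^2,
\]
and two distinct poles give an affine decoder. It also changes for a nilpotent
filter, which can store the last two outputs.

Now let $f$ be as in Theorem~\ref{thclass}\,(ii) or (iii), of degree $d$, with
$h$ linear. In a rational relation with $\lambda\neq0$, the row $\theta$ is
constant and the polar divisor of $u$ equals its pull-back. Pull-back multiplies
degrees by $d$, so $u$ is a polynomial. Since $\deg\sigma u=d\deg u$, it is
constant. So the map $(\Theta_i,u_i)_i$ has rank zero. Under
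Assumption~\ref{hypmes}, there is again no closed-form decoder for any stable,
invertible and diagonalizable $A$.

\subsection{Link with the continuous-time observer}

For $\dot x=-x^2$ and $y=x$, the continuous-time equation is
$-x^2T'=\lambda T+x$. It is solved by quadratures for every $\lambda$, and the
solutions have a closed form.

This property does not survive discretization with a step $\eta>0$. The Euler
map $x\mapsto x-\eta x^2$ is conjugate to $z\mapsto z+z^2$, whose critical orbit
increases strictly from $-1/2$ to $0$. By the preceding example and
Theorem~\ref{thall}, \eqref{eqT} has no closed-form solution for any nonzero
pole.

Exact sampling gives $f(x)=x/(1+\eta x)$, which is partly solvable, with
$e=1/x$. Its first integrals are constant, and the functions
$h\circ f^j=x/(1+j\eta x)$ are linearly independent. So \eqref{rec} fails, and
Theorem~\ref{thgen} excludes a closed form at every pole that is transcendental
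over $\Q(\eta)$.

\section{Conclusion}

For rational discrete-time systems, the search for a closed-form Luenberger
transformation reduces to the search for a rational one. This holds at every
nonzero pole when the dynamics is not partly solvable, and at every
transcendental pole in general. Under the hypotheses of Theorem~\ref{thdec}, a
closed-form decoder exists only when these rational solutions linearize the
system up to output injection and constant parameters. We have not classified
the exceptional poles of partly solvable systems, and we have not treated
non-diagonalizable filters or non-rational systems.

\end{document}
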